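# Blind Deconvolution of Modulated Inputs at a Rate Independent of the Channel Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ signals from known $K$-dimensional subspaces. They are modulated by known random sign sequences of length $Q$, added, and passed through an unknown $M$-tap channel. Existing guarantees for efficient recovery require the modulating sequence to be longer than the channel. We show that this is unnecessary. Up to logarithms and the coherence of the inputs, $Q\gtrsim NK$ suffices for exact polynomial-time recovery, whatever $M$ is, provided the first tap is at most polynomially weaker than the others. The channel need not be incoherent. It may even have an infinite impulse response, in which case the first $Q(\operatorname{polylog}Q+\log(1/\delta))$ samples give error $\delta$. For a completely arbitrary channel, the sublinear rate $Q\gtrsim NK+(NK)^{1/5}M^{4/5}$ suffices. The algorithm separates the zeros of the received $z$-transform, and we bound its error under noise. In contrast, if the users have different channels with $M\ge Q$, exact recovery is impossible. The rate $Q\approx N^2K/\delta^2$ then gives error $\delta$, and for many users it is necessary.

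## I. Introduction

In blind deconvolution demixing with modulated inputs, bandlimited signals $s_n$ are multiplied by binary waveforms $r_n$ with $Q$ chips. The receiver observes
$$y=\sum_{n=1}^N h_n*(r_n\odot s_n)$$
and must find the signals without knowing the $M$-tap channels $h_n$. Hameed and Ahmed [1], extending the shared-channel theory of Ahmed [2], guarantee error $\delta$ when $Q\gtrsim N^2(K+M)/\delta^2$. Their model allows the observation to be longer than the modulated input, and their experiments examine how short that input can be.

The purpose of a blind receiver is to avoid channel training. However, a transmitter that can afford of order $K+M$ chips can also afford a pilot. Training is most expensive when a short packet meets a long echo, as in underwater acoustics and reverberant rooms. We therefore ask whether $Q$ has to grow with $M$ at all. We prove that it does not when there is one user, or when the users share a channel, as in the downlink of code domain non-orthogonal multiple access. We also determine what happens in the uplink, where the channels differ.

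To our knowledge, all earlier guarantees for efficient exact recovery from one randomly coded convolution use a codeword at least as long as the total number of unknowns. This holds for the convex program of [3], the minimax analysis of [4], the recent invex formulation [5], and the demixing results [6]–[8]. Manton, Neumann and Norbury [9] study identifiability for linear precoders through systems of polynomial equations, and [10] identifies the channel from guard intervals between blocks.

The idea of deconvolving through zeros is old [11]. The work closest to ours in spirit is by Walk, Jung and Hassibi [12], who exploit the fact that the zeros of a packet survive every channel. Their encoder is nonlinear and digital, and it places zeros in a constellation known to the receiver. Here the encoder is the linear modulator of [1], [2], the message is analog, and the receiver must discover which zeros belong to it. Our two algorithmic steps adapt the null-vector initialization of phase retrieval [13] and $\ell_1$ decoding [14].

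## II. Problem Setup

Let $\mathbf C_n\in\mathbb C^{Q\times K}$ have orthonormal columns, with $Q\ge3$. Let $s_n=\mathbf C_nx_n$ and $x=(x_1,\dots,x_N)\ne0$. The entries of the $r_n$ are independent uniform signs. Except in Theorem 3, we observe
$$y=h*\sum_{n=1}^N r_n\odot s_n+\mathbf e. \tag{1}$$
Here $h=(h[m])_{m\ge0}$ is nonzero and $\mathbf e$ is noise. The convolution is linear. For $M$ taps, it equals the zero-padded $L$-point circular convolution of [1] with $L\ge Q+M-1$. We allow $M=\infty$, and only assume that $h$ and $\mathbf e$ have finite discounted norm
$$\|h\|_Q^2:=\sum_{m\ge0}|h[m]|^2e^{-2m/Q}.$$
A common scale factor cannot be identified, so we measure error by $\sin\angle(\hat x,x)$. This is a metric on complex lines.

We write $z$-transforms in the variable $w$, where $z=e^{w/Q}$. Thus $H(w)=\sum_mh[m]e^{wm/Q}$, and $Y,E$ are defined in the same way. These functions are analytic for $\operatorname{Re}w<-1$. Index the chips by $j=(n,q)$, $0\le q<Q$, and put $r_j=r_n[q]$ and $t_j=q/Q$. For $v\in\mathbb C^{NK}$ let
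$$P_v(w)=\sum_jr_j\,(\mathbf C_nv_n)[q]\,e^{wt_j},\qquad P=P_x .$$
Then (1) reads $Y=HP+E$.

### A. Coherence and Channel Parameters

As in [1], we use the input coherences
$$\nu_{\max}^2=Q\max_{n,q,k}|\mathbf C_n[q,k]|^2,\qquad \nu^2\ge Q\max_{n:\,x_n\ne0}\frac{\|s_n\|_\infty^2}{\|x_n\|^2}.$$
For bandlimited inputs $\nu_{\max}=1$, and random messages have $\nu=O(\sqrt{\log Q})$.

Two parameters replace the length and the coherence of the channel. Let $D(w,t)$ be the closed disc with center $w$ and radius $t$. Put
$$o_\ell=-7+2\pi i\ell,\qquad B_\ell=D(o_\ell,1),\qquad 0\le\ell<Q.$$
The *zero load* of the channel is
$$\Lambda(h)=1+\frac1Q\,\#\Big\{\text{zeros of $H$ in }\bigcup_\ell B_\ell\Big\}.$$
Lemma 4 below shows that
$$\Lambda(h)\le1+\min\Big\{\frac MQ,\ \log\frac{\|h\|_Q}{|h[0]|}\Big\}. \tag{2}$$
Delaying $h$ does not change $\Lambda(h)$, so leading zero taps may be removed before applying (2).

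The second parameter matters only when there is noise. Given $b,\gamma>0$, call $\ell$ *regular* if every point of $B_\ell$ is the center of a circle, with radius in $(0,b]$, on which $|H|\ge\gamma$. We call $\gamma$ a *$b$-floor* of $h$ if at most $bQ$ indices fail to be regular. Every nonzero channel has a $b$-floor, again by Lemma 4.

## III. Zero Separation Algorithm

The algorithm is given $\nu$ and a number $\Lambda\ge\Lambda(h)$. For a large absolute constant $A$, set
$$\lambda=(\nu\log Q)^A,\qquad a=\lambda^{-10}\Lambda^{-1/2},\qquad \tau=\lambda^7a,\qquad b=a^4. \tag{3}$$
Let $\mathcal U=\{u\in7a(\mathbb Z+i\mathbb Z):|u|\le1/4\}$ and $\psi(t)=\min\{1,\max\{2-t,0\}\}$.

**Algorithm 1.** For each offset $u\in\mathcal U$, perform the following steps.

1. Put $w_\ell=o_\ell+u$. Let $\zeta_\ell$ be a zero of $Y$ in $B_\ell$ nearest to $w_\ell$, and set $\omega_\ell=\psi(|\zeta_\ell-w_\ell|/a)$. If there is no such zero, set $\omega_\ell=0$.
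2. Let $\mathbf G$ be block diagonal with blocks $\mathbf G_n=\mathbf C_n^*\operatorname{diag}(|e^{w_0q/Q}|^2)\mathbf C_n$. Solve the eigenvector problem
$$\tilde x\in\arg\min_{v^*\mathbf Gv=1}\ \sum_\ell\omega_\ell|P_v(w_\ell)|^2 .$$
3. Retain $\mathcal T=\{\ell:\omega_\ell>0,\ |P_{\tilde x}(w_\ell)|\le\tau\}$, and solve the convex program
$$\hat x_u\in\arg\min_{\tilde x^*\mathbf Gv=1}\ \sum_{\ell\in\mathcal T}|P_v(\zeta_\ell)| .$$

For each candidate $\hat x_u$, find the smallest ball around it, in the metric $\sin\angle$, that contains more than half of the candidates. Output the candidate $\hat x$ with the smallest ball.

For a finite observation, this requires one polynomial factorization and at most $Q$ eigenvector problems and second-order cone programs of size $O(Q)$. We treat these standard polynomial-time computations as exact.

The reason the algorithm works is that the zeros of $H$ do not depend on the signs. They therefore add almost a multiple of $\mathbf G$ to the quadratic form in Step 2, however they are arranged. The zeros of $P$ add a form that is small only near the line through $x$. The estimate $\tilde x$ is accurate enough to discard nearly all channel zeros, and the $\ell_1$ program corrects the remaining ones exactly.

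## IV. Main Results

**Theorem 1.** *There is an absolute constant $A$ with the following property. Fix $h$ and $x$, choose the parameters (3), and suppose that*
$$Q\ \ge\ \lambda^{91}\Lambda^4\nu_{\max}^2NK. \tag{4}$$
*With probability at least $1-Q^{-10}$ over the signs, simultaneously for every noise $\mathbf e$ and every $b$-floor $\gamma$ of $h$, Algorithm 1 satisfies*
$$\sin\angle(\hat x,x)\le b^{-3}\,\frac{\|\mathbf e\|_Q}{\gamma\|x\|}. \tag{5}$$
*In particular, if $\mathbf e=0$, then $x$ and $H=Y/P$ are recovered exactly up to scale.*

The channel length does not appear in (4), and neither do the channel coherence or the ratios of the users' powers. The next theorem makes the consequences explicit.

**Theorem 2.** *There is an absolute constant $A'$ with the following property. Write $d=\nu_{\max}^2NK$ and suppose that $Q\ge(\nu\log Q)^{A'}d$. Run Algorithm 1 with $\Lambda=102\log Q$, except in (c), where $\Lambda=1+M/Q$. Each of (a)–(c) holds with probability at least $1-Q^{-10}$ when there is no noise.*

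**(a) Any length.** *If $|h[m]|\le Q^{100}|h[0]|$ for all $m$, recovery is exact. The length of $h$ is arbitrary and may be infinite.*

**(b) Early decoding.** *For the same channels and $0<\delta<1$, discard all samples $y[m]$ with $m\ge T$. The error is at most $\delta$ provided that*
$$T\ge Q\big((\nu\log Q)^{A'}+\log(1/\delta)\big).$$

**(c) Any channel.** *For every fixed nonzero $M$-tap channel, recovery is exact provided that*
$$Q\ge(\nu\log Q)^{A'}\big(d+d^{1/5}M^{4/5}\big).$$

**(d) Rayleigh fading.** *Let the taps be independent $\mathcal{CN}(0,\sigma_m^2)$ variables, independent of the signs, with any nonincreasing profile and $\sigma_0>0$. Put $\bar\sigma^2=\sum_{m<Q}\sigma_m^2$. With probability at least $1-(\log Q)^{-10}$, for every $\mathbf e$,*
$$\sin\angle(\hat x,x)\le \exp\big(A'\log^2(\nu\log Q)\big)\,\frac{\|\mathbf e\|_Q}{\bar\sigma\|x\|}.$$

The condition $Q\ge NK$ is necessary even for a known channel. Thus the rate in (a) is optimal up to logarithms and input coherences. In (b), the $T$ samples can involve $T$ unknown taps in addition to the message, yet the error decays exponentially in $T/Q$. In (d), the noise amplification is $Q^{o(1)}$ for polylogarithmic $\nu$, uniformly in the channel length.

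The channel must be fixed independently of the signs. Otherwise it could itself be a codeword, and the two factors in (1) could be interchanged. The assumption of a common channel is also essential, as the last theorem shows.

**Theorem 3.** *Let $y=\sum_nh_n*(r_n\odot s_n)$, with $M$-tap channels, no noise, and $N,K\ge2$. There is an absolute constant $A''$ for which the following statements hold.*

**(a) No exact recovery.** *Suppose that $M\ge Q$ and that all taps and message entries are independent standard complex Gaussians. For any signs and subspaces, every decoder finds the line through $x_1$ with probability zero.*

**(b) Approximate recovery for every $M$.** *Fix the channels and unit messages $x_n$. Put*
$$d_n^2=\frac1Q\sum_\ell|H_n(2\pi i\ell)|^2,\qquad \mu=\max_{n,\ell}\frac{|H_n(2\pi i\ell)|}{d_n},\qquad \kappa=\frac{\max_n d_n}{\min_n d_n},$$
*and assume all $d_n>0$. For each $n$, one eigenvector computation gives, with probability at least $1-Q^{-10}$,*
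$$\sin\angle(\hat x_n,x_n)\le(\nu\log Q)^{A''}\mu^2\kappa^2\nu_{\max}\,N\sqrt{K/Q}.$$

**(c) Lower bound.** *Let $\mathbf C_n$ consist of the first $K$ Fourier vectors. Let $M=Q$, with independent standard complex Gaussian taps, and let $(\log Q)^{A''}\le N\le Q$. For every decoder there are unit messages with $\nu=O(\sqrt{\log Q})$ such that, with probability at least $1/2$,*
$$\sin\angle(\hat x_1,x_1)\ge(\log Q)^{-A''}\min\{1,N\sqrt{K/Q}\}.$$

The channels in (c) have $\mu^2=O(\log Q)$ and $\kappa=O(1)$ with high probability, so (b) and (c) agree up to logarithms. The factors $N^2$ and $\delta^{-2}$ that appear in [1] thus become unavoidable once distinct channels are as long as the code. The factor $M$ can still be removed if only the messages are wanted.

## V. Conclusion and Future Work

Sign modulation protects analog messages against a common channel at a rate set by the messages rather than by the channel length. The results are asymptotic: our logarithmic exponents are large, and we report no simulations. It remains open to reduce these exponents and to find the best power of $\Lambda$ in (4), which would determine how far this approach can improve the exponent $4/5$.

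## Appendix

### A. Preliminaries

The letters $c,C$ denote positive absolute constants that do not depend on $A$. By taking $A$ large, we may assume that $\lambda$ and $Q$ exceed any given constant.

For a nonnegative random variable $X$, write $X\prec\alpha$ if
$$(\mathbb EX^k)^{1/k}\le(\nu k)^C\alpha\qquad\text{for all }k\ge\log Q.$$
This relation is preserved by sums and products of boundedly many variables, and by maxima of $Q^{O(1)}$ variables. By Markov's inequality, it implies $X\le(\nu\log Q)^C\alpha$ with probability at least $1-Q^{-20}$.

We use three published results.

**(T1) Matrix Efron–Stein inequality** [16, Theorem 4.2]. Let $X$ be a Hermitian matrix function of independent variables, and let $X^{(j)}$ result from resampling the $j$th variable. Put $V=\frac12\sum_j\mathbb E'(X-X^{(j)})^2$, where $\mathbb E'$ averages over the resampling. For integers $k\ge1$,
$$\big(\mathbb E\operatorname{tr}(X-\mathbb EX)^{2k}\big)^{1/2k}\le\sqrt{2(2k-1)}\,\big(\mathbb E\operatorname{tr}V^k\big)^{1/2k}.$$

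Let $\Delta_jX$ be $X$ minus its value after flipping $r_j$. For a family of matrices, define the norm
$$[\![Z_j]\!]=\max\Big\{\Big\|\sum_jZ_jZ_j^*\Big\|,\Big\|\sum_jZ_j^*Z_j\Big\|\Big\}^{1/2}\le\Big(\sum_j\|Z_j\|^2\Big)^{1/2}.$$
Hermitian dilation gives, for rectangular matrices of dimensions $O(Q)$,
$$[\![\Delta_jX]\!]\prec\alpha\quad\Longrightarrow\quad\|X-\mathbb EX\|\prec\alpha. \tag{6}$$

**(T2) Suprema of chaos** [17, Sections 3 and 4]. For a family $\mathcal A$ of matrices, a vector $r$ of independent signs, and $k\ge1$,
$$\Big(\mathbb E\sup_{Z\in\mathcal A}\|Zr\|^k\Big)^{1/k}\le C\Big(\sup_{\mathcal A}\|Z\|_F+\gamma_2(\mathcal A,\|\cdot\|)+\sqrt k\sup_{\mathcal A}\|Z\|\Big).$$
Here $\gamma_2$ is Talagrand's functional. Let $F$ be the unitary $Q\times Q$ Fourier matrix. The $p$-sparse unit vectors, in the norm $\|F^*\cdot\|_\infty$, have $\gamma_2\le C\sqrt{p/Q}\log^2Q$.

**(T3) Normal approximation** [18]. Let $X_j$ be independent centered vectors in $\mathbb R^4$ whose sum has covariance $\Sigma\succ0$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_j\mathbb E\|\Sigma^{-1/2}X_j\|^3$.

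We also need the elementary estimate
$$\frac1Q\sum_\ell\max_{D(o_\ell,5)}|H|^2\le C\|h\|_Q^2, \tag{7}$$
which holds for any sequence and its transform. To prove it, bound $|H(w)|^2$ by its mean over $D(w,1)$. The discs $D(o_\ell,6)$ have bounded overlap and lie in $-13\le\operatorname{Re}w\le-1$. Parseval's identity on vertical lines then gives (7).

**Normalization.** Fix an offset $u$. We have $e^{-15}I\preceq\mathbf G\preceq I$, and the matrices $\operatorname{diag}(e^{w_0q/Q})\mathbf C_n\mathbf G_n^{-1/2}$ have orthonormal columns. Use $\mathbf G^{1/2}v$ as the coordinate of $v$, and rescale $x$ and $\mathbf e$ together so that $\|x\|=1$. This changes $\sin\angle$ and $\|\mathbf e\|_Q/\|x\|$ by absolute factors only. In these coordinates $\mathbf G=I$ and
$$P_v(w)=\sum_jr_j(\mathbf c_j^*v)e^{(w-w_0)t_j}.$$
Put $s_j=\mathbf c_j^*x$ and $\theta=e^{15}\nu_{\max}^2NK/Q$. Then
$$\sum_j\mathbf c_j\mathbf c_j^*\preceq I,\qquad \sum_j|s_j|^2\le1,\qquad \max_q\sum_n\|\mathbf c_j\|^2\le\theta,\qquad \sum_n\max_q|s_j|^2\le\frac{C\nu^2}Q, \tag{8}$$
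with equality in the first two relations. Condition (4) gives
$$1/Q\le\theta\le\lambda^{-10}a^8. \tag{9}$$
Let $f_q=Q^{-1/2}(e^{2\pi i\ell q/Q})_\ell$ be the columns of $F$, and let $U=\sum_jr_jf_q\mathbf c_j^*$. Thus $(Uv)_\ell=Q^{-1/2}P_v(w_\ell)$.

The first lemma handles weights that depend on the same signs as $U$.

**Lemma 1.** *Let deterministic $\mathbf c_j$, of dimension at most $Q$, and $s_j$ satisfy (8), with $1/Q\le\theta\le1$. For deterministic $|g_{n\ell}|\le1$, put*
$$\xi_\ell=\sum_jr_js_jg_{n\ell}e^{2\pi i\ell t_j}(1,t_j)\in\mathbb C^2 .$$
*Let $\phi_\ell:\mathbb C^2\to\mathbb R$ be deterministic, even and twice continuously differentiable. Suppose that $|\phi_\ell(0)|$ and all second derivatives are bounded by $\beta$. Then $W=\operatorname{diag}(\phi_\ell(\xi_\ell))$ satisfies*
$$\|U^*WU-\mathbb EU^*WU\|+Q^{-1}|\operatorname{tr}W-\mathbb E\operatorname{tr}W|\prec\beta\sqrt\theta .$$

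*Proof.* Take $\beta=1$. By (6) and (8), we have $\|U\|\prec1$ and $\max_\ell\|\xi_\ell\|\prec1$, and all rows of $U$ have norm $\prec\sqrt\theta$. Evenness gives $\nabla\phi_\ell(0)=0$. Hence $\|W\|\prec1$ and $\max_\ell\|\nabla\phi_\ell(\xi_\ell)\|\prec1$.

Let $\Omega=\operatorname{diag}(e^{2\pi i\ell/Q})$. By Taylor's formula, $\Delta_jW$ is a sum of four terms of the form $\alpha_jV_n\Omega^{\pm q}$ and a remainder of norm at most $C|s_j|^2$. Here $|\alpha_j|\le2|s_j|$, the matrix $V_n$ is diagonal and does not depend on $q$, and $\max_n\|V_n\|\prec1$. In particular,
$$\sum_j\|\Delta_jW\|^2\prec1. \tag{10}$$

We claim that for $Z_1,Z_2\in\{U,f_0,\dots,f_{Q-1}\}$,
$$[\![Z_1^*(\Delta_jW)Z_2]\!]\prec\sqrt\theta. \tag{11}$$
The remainders obey this bound because $\sum_j|s_j|^4\le C\nu^2/Q$. For the other terms we use $\sum_q\Omega^qZ\Omega^{-q}=Q\operatorname{Diag}(Z)$, where $\operatorname{Diag}$ keeps the diagonal. Together with (8), this gives
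$$\Big\|\sum_j|\alpha_j|^2Z_1^*V_n\Omega^{\pm q}Z_2Z_2^*\Omega^{\mp q}V_n^*Z_1\Big\|\le C\nu^2\max_n\|V_n\|^2\,\|Z_1\|^2\,\|\operatorname{Diag}(Z_2Z_2^*)\|\prec\theta .$$
The adjoint family is treated in the same way, which proves (11). Since $Q^{-1}\operatorname{tr}W=f_0^*Wf_0$, the trace bound follows from (6).

Next, $\Delta_jU=2r_jf_q\mathbf c_j^*$, and
$$\Delta_j(f_k^*WU)=f_k^*(\Delta_jW)U+2r_j(f_k^*Wf_q)\mathbf c_j^*-f_k^*(\Delta_jW)(\Delta_jU).$$
The first family is controlled by (11). The squared norms of the second sum to at most $4\theta\|W\|^2$. The third is controlled by (10) and $\|\Delta_jU\|\le2\sqrt\theta$. Moreover, $f_k^*WU$ changes sign when all the signs are reversed, so it has mean zero. Therefore
$$\max_k\|f_k^*WU\|\prec\sqrt\theta. \tag{12}$$

Finally,
$$\Delta_j(U^*WU)=U^*(\Delta_jW)U+J_j+J_j^*-4(f_q^*Wf_q)\mathbf c_j\mathbf c_j^*+J_j',$$
where $J_j=2r_j\mathbf c_jf_q^*WU$ and $\|J_j'\|\le C\sqrt\theta\,(1+\|U\|)\|\Delta_jW\|$. By (8),
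$$\sum_jJ_j^*J_j\preceq4\theta\,U^*W^2U,\qquad \sum_jJ_jJ_j^*\preceq4\max_k\|f_k^*WU\|^2I,\qquad \sum_j(\mathbf c_j\mathbf c_j^*)^2\preceq\theta I .$$
With (10)–(12), each of the five families has norm $\prec\sqrt\theta$. Apply (6). ∎

**Lemma 2.** *In the normalized coordinates, put $\theta'=C\nu^6\theta$. Let $(\alpha_j)$ be a unit vector orthogonal to $(s_j)$, with $\max_q\sum_n|\alpha_j|^2\le\theta'$. Put $\Xi_\ell=\sum_jr_j\alpha_je^{2\pi i\ell t_j}$. For all but $C\theta'Q$ indices $\ell$, and all $t,t'\in(0,1]$,*
$$ct^2-C\sqrt{\theta'}\le\mathbb P\{|P(w_\ell)|\le t\}\le Ct^2+C\sqrt{\theta'},$$
$$\mathbb P\{|P(w_\ell)|\le t,\ |\Xi_\ell|\le t'\}\le C(tt')^2+C\sqrt{\theta'}.$$

*Proof.* The complex covariance of $(P(w_\ell),\Xi_\ell)$ is the identity. Each second moment without conjugation has the form $\sum_j\beta_j\beta_j'e^{4\pi i\ell q/Q}$, where $\beta,\beta'\in\{s,\alpha\}$. The map $\ell\mapsto2\ell \bmod Q$ is at most two-to-one. By Parseval and Cauchy–Schwarz, the squared moduli of these moments sum over $\ell$ to at most
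$$2Q\sum_q\Big|\sum_n\beta_j\beta_j'\Big|^2\le2Q\theta'.$$
Thus, for all but $C\theta'Q$ indices, the covariance in $\mathbb R^4$ lies between $I/4$ and $I$. The corresponding Gaussian density and its marginals are bounded above, and are bounded below on the unit ball. The error in (T3) is at most $C\sum_j(|s_j|^3+|\alpha_j|^3)\le C\sqrt{\theta'}$. ∎

We apply Lemma 2 to two kinds of vectors. The first is $\alpha_j=\mathbf c_j^*v$ for a unit $v\perp x$, which gives $\Xi_\ell=P_v(w_\ell)$.

For the second, put $\bar t=\sum_jt_j|s_j|^2$ and $\varsigma^2=\sum_j(t_j-\bar t)^2|s_j|^2$. By (8), an interval of length $c\nu^{-2}$ carries at most half of the mass $|s_j|^2$. Hence $\varsigma\ge c\nu^{-2}$. The vector $\alpha_j=(t_j-\bar t)s_j/\varsigma$ is therefore admissible, and for this choice
$$P'(w_\ell)=\bar tP(w_\ell)+\varsigma\,\Xi_\ell. \tag{13}$$

### B. Key Conditions

Let $\mathcal H$ be the set of indices $\ell$ for which $H$ has a zero in $D(w_\ell,3a)$. These discs are disjoint as $\ell$ and $u$ vary, and $|\mathcal U|\ge ca^{-2}$. By Markov's inequality, at least two thirds of the offsets satisfy
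$$|\mathcal H|\le C\Lambda a^2Q=C\lambda^{-20}Q. \tag{14}$$
Call these offsets *good*. They depend on $h$ but not on the signs. Fix a good offset and use its normalized coordinates.

Let $\omega^H_\ell$ be the weights of Step 1 computed from $H$ instead of $Y$, and let $\bar\omega$ be their average. They are deterministic and vanish outside $\mathcal H$. Let $\chi=\chi_0\varsigma/4$, where $\chi_0\le1$ is a small absolute constant. Then $1/\lambda\le\chi\le1$. Define
$$m_\ell(v)=\max_{D(w_\ell,1/2)}\big(|P_v|+|P_v'|+|P_v''|\big),\qquad \mathcal S_t=\{\ell:|P(w_\ell)|\le t\},\qquad \mathcal S=\mathcal S_{4\lambda a},$$
$$\mathcal G=\{\ell\notin\mathcal H:\ |P(w_\ell)|\le\chi a/4,\ |P'(w_\ell)|\ge\chi\}.$$

**Lemma 3.** *With probability at least $1-Q^{-12}$, the following four conditions hold.*

**(C1) Spreading.** *We have $\max_\ell m_\ell(x)\le\lambda$. For every index set $S$ and every $v$,*
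$$Q^{-1}\sum_{\ell\in S}m_\ell(v)^2\le\lambda\,(|S|/Q+\theta)\,\|v\|^2 .$$

**(C2) Isotropy of the channel zeros.** $\ \|U^*\operatorname{diag}(\omega^H)U-\bar\omega I\|\le a^3$.

**(C3) Few small values.** $\ |\mathcal S|\le\lambda^3a^2Q$ *and* $|\mathcal S_{2\tau}\cap\mathcal H|\le\lambda^{-3}a^2Q$.

**(C4) Information in the input zeros.** *For every $v\perp x$,*
$$Q^{-1}\sum_{\ell\in\mathcal G}|P_v(w_\ell)|^2\ge\lambda^{-1}a^2\|v\|^2 .$$

*Proof.* The exponents hidden in $\prec$ do not depend on $A$. We choose $A$ so that $\lambda$ dominates all the resulting factors.

(C1) For $\mathbf z\in\mathbb C^Q$, we have $U^*\mathbf z=Z_{\mathbf z}r$, where $Z_{\mathbf z}$ has columns $(f_q^*\mathbf z)\mathbf c_j$. This matrix is linear in $\mathbf z$. By (8),
$$\|Z_{\mathbf z}\|_F^2\le\theta\|\mathbf z\|^2,\qquad \|Z_{\mathbf z}\|\le\|F^*\mathbf z\|_\infty .$$
Apply (T2) to the $p$-sparse unit vectors, and maximize over $p\le Q$. Writing $U_S$ for the rows of $U$ in $S$, we obtain
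$$\max_S\frac{\|U_S\|}{\sqrt{|S|/Q+\theta}}\prec1 .$$
The $k$th derivative of $P_v$ at the points $w_\ell$ is obtained by replacing $\mathbf c_j$ with $t_j^k\mathbf c_j$. This preserves (8), so the same moment bound holds uniformly in $k$. Likewise, $\max_\ell|P^{(k)}(w_\ell)|\prec1$ uniformly in $k$. Expand $P_v,P_v',P_v''$ in Taylor series at $w_\ell$ and apply Minkowski's inequality. Since $\sum_k1/k!<\infty$, both assertions follow.

(C2) Apply Lemma 1 with the constant functions $\phi_\ell=\omega_\ell^H$. The mean is $\bar\omega I$, and the deviation is at most $\lambda\sqrt\theta\le a^3$.

In the remaining two parts we take $g_{n\ell}=1$, so that $\xi_\ell=(P(w_\ell),P'(w_\ell))$.

(C3) Let $S$ be deterministic and $a\le t\le1/2$. For $\ell\in S$, let $\phi_\ell$ be a radial cutoff in the first coordinate, equal to one up to radius $t$ and zero beyond $2t$. For other indices let $\phi_\ell=0$. Lemmas 1 and 2, together with (9), give
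$$|\mathcal S_t\cap S|/Q\le Ct^2|S|/Q+\lambda a^{-2}\sqrt\theta\le Ct^2|S|/Q+\lambda^{-4}a^2 .$$
For the first assertion, take all indices and $t=4\lambda a$. For the second, take $S=\mathcal H$ and $t=2\tau$, and use (14).

(C4) Choose an even cutoff $0\le\phi\le1$ with second derivatives at most $C(\chi a)^{-2}$. We require it to equal one when its two arguments have moduli at most $\chi a/8$ and at least $2\chi$, respectively. We require it to vanish unless these moduli are at most $\chi a/4$ and at least $\chi$. Put $\phi_\ell=\phi$ outside $\mathcal H$, and $\phi_\ell=0$ on $\mathcal H$. The sum in (C4) is then at least $v^*U^*WUv$.

Fix a unit $v\perp x$ and let $t=\chi a/8$. Consider the event
$$|P(w_\ell)|\le t,\qquad |P_v(w_\ell)|>\chi_0,\qquad |\Xi_\ell|>\chi_0,$$
with $\Xi_\ell$ as in (13). On this event $|P'(w_\ell)|\ge2\chi$, so $\phi(\xi_\ell)=1$. Two applications of Lemma 2 show that, for all but $C\theta'Q$ indices, its probability is at least
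$$ct^2-2C\chi_0^2t^2-C\sqrt{\theta'}.$$
Choose $\chi_0$ so that the second term is at most half of the first. By (9) and (14),
$$v^*(\mathbb EU^*WU)v\ge c\nu^{-4}a^2 .$$
This holds for every unit $v\perp x$. Lemma 1 bounds the deviation in operator norm by $\lambda a^{-2}\sqrt\theta\le\lambda^{-4}a^2$, which proves (C4). ∎

### C. Proof of Theorem 1

There are at most $Q$ offsets. With probability at least $1-Q^{-10}$, conditions (C1)–(C4) hold for all the good ones. This event does not involve $\mathbf e$ or $\gamma$, and the rest of the proof is deterministic. Fix a good offset.

We may assume that the right side of (5) is less than one. Put $\eta_\ell=\max_{B_\ell}|E|$ and $\eta^2=Q^{-1}\sum_\ell\eta_\ell^2$. By (7), $\eta\le C\|\mathbf e\|_Q\le b^2\gamma$. Let $\mathcal E$ consist of the indices that are not regular or have $\eta_\ell>b\gamma$. Then $|\mathcal E|\le2bQ$.

**Step 1: locating the zeros.** Suppose first that $\ell\notin\mathcal E\cup\mathcal S$. By (C1), $|P|\ge\lambda a>b$ on $D(w_\ell,3a)$. Hence $|Y/P-H|<\gamma$ on this disc. Apply Rouché's theorem on the circles in the definition of regularity. Every zero of $H$ in $D(w_\ell,2a)$ has a zero of $Y$ within distance $b$, and conversely. Therefore
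$$|\omega_\ell-\omega_\ell^H|\le b/a=a^3\qquad(\ell\notin\mathcal E\cup\mathcal S). \tag{15}$$

Suppose next that $\ell\notin\mathcal E\cup\mathcal H$. The minimum modulus principle, applied to the same circles, gives $|H|\ge\gamma$ on $D(w_\ell,2a)$. Thus $|Y/H-P|\le\eta_\ell/\gamma\le b$ there. In particular,
$$|P(\zeta_\ell)|\le\eta_\ell/\gamma\le b\qquad(\ell\notin\mathcal E\cup\mathcal H,\ \omega_\ell>0). \tag{16}$$
If also $\ell\in\mathcal G$, then on the circle $|w-w_\ell|=a$,
$$|Y(w)/H(w)-P'(w_\ell)(w-w_\ell)|\le b+\chi a/4+\lambda a^2/2<\chi a .$$
Another application of Rouché's theorem yields
$$|\zeta_\ell-w_\ell|\le a,\qquad \omega_\ell=1\qquad(\ell\in\mathcal G\setminus\mathcal E). \tag{17}$$

**Step 2: the spectral estimate.** The vector $\tilde x$ is a bottom eigenvector of
$$X=U^*\operatorname{diag}(\omega)U-\bar\omega I .$$
Put $X_1=U^*\operatorname{diag}\big((\omega-\omega^H)1_{\mathcal S}\big)U$. By (C1), (C2) and (15),
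$$\|X-X_1\|\le a^3+2\lambda a^3+\lambda(2b+\theta)\le4\lambda a^3 .$$
By (C1), (C3) and the definition of $\mathcal S$,
$$\|X_1x\|\le\|U_{\mathcal S}\|\,\|U_{\mathcal S}x\|\le\sqrt{2\lambda^4a^2}\cdot4\lambda a\sqrt{\lambda^3a^2}.$$
Consequently $\|Xx\|\le\lambda^5a^3$.

Since $\mathcal G\subset\mathcal S\setminus\mathcal H$, relation (17) gives the pointwise inequality
$$(\omega-\omega^H)1_{\mathcal S}\ge1_{\mathcal G}-1_{\mathcal E}-1_{\mathcal S\cap\mathcal H}.$$
Also $\mathcal S\subset\mathcal S_{2\tau}$. For unit $v\perp x$, conditions (C1), (C3) and (C4) therefore imply
$$v^*Xv\ge\frac{a^2}\lambda-\lambda(2b+\lambda^{-3}a^2+2\theta)-4\lambda a^3\ge\frac{a^2}{2\lambda}.$$

Choose the phase of $\tilde x$ so that $\tilde x=\alpha x+v$, with $\alpha\ge0$ and $v\perp x$. Its eigenvalue is at most $x^*Xx\le\lambda^5a^3$. Hence
$$\lambda^5a^3\|v\|^2\ge v^*X\tilde x\ge\frac{a^2}{2\lambda}\|v\|^2-\lambda^5a^3\|v\| .$$
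It follows that $\|v\|\le4\lambda^6a$, and so
$$\|\tilde x-x\|\le6\lambda^6a. \tag{18}$$

**Step 3: the retained zeros.** For any $v$, let $\mathcal B_v=\{\ell:m_\ell(v)^2>2\lambda\|v\|^2\}$. Applying (C1) to this set gives $|\mathcal B_v|\le\theta Q$. Put $\mathcal D=\mathcal B_{\tilde x-x}$. Outside $\mathcal D$, relation (18) gives $|P_{\tilde x}(w_\ell)-P(w_\ell)|\le\tau/2$.

Split $\mathcal T$ into outliers $\mathcal O=\mathcal T\cap(\mathcal H\cup\mathcal E)$ and inliers $\mathcal I=\mathcal T\setminus\mathcal O$. Then
$$\mathcal O\subset(\mathcal S_{2\tau}\cap\mathcal H)\cup\mathcal D\cup\mathcal E,\qquad \mathcal I\supset\mathcal G\setminus(\mathcal D\cup\mathcal E).$$
Thus $|\mathcal O|/Q+\theta\le2\lambda^{-3}a^2$. By Cauchy–Schwarz and (C1), every $z\in\mathbb C^{NK}$ satisfies
$$Q^{-1}\sum_{\mathcal O}|P_z(\zeta_\ell)|\le2\lambda^{-5/2}a^2\|z\|. \tag{19}$$

For a unit $v\perp x$, let $\mathcal G_v=\mathcal G\setminus(\mathcal D\cup\mathcal E\cup\mathcal B_v)$. By (C1) and (C4),
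$$Q^{-1}\sum_{\mathcal G_v}|P_v(w_\ell)|^2\ge\frac{a^2}\lambda-\lambda(2b+3\theta)\ge\frac{a^2}{2\lambda}.$$
On $\mathcal G_v$ we have $|P_v(w_\ell)|\le\sqrt{2\lambda}$. By (17), we also have $|P_v(\zeta_\ell)-P_v(w_\ell)|\le a\sqrt{2\lambda}$. Since $\mathcal G_v\subset\mathcal I$ and $|\mathcal G_v|\le\lambda^3a^2Q$,
$$Q^{-1}\sum_{\mathcal I}|P_v(\zeta_\ell)|\ge\frac{a^2}{(2\lambda)^{3/2}}-\sqrt{2\lambda}\,\lambda^3a^3\ge\frac{a^2}{4\lambda^{3/2}} .$$
If $z\perp\tilde x$, then $|x^*z|\le6\lambda^6a\|z\|$ by (18). Decompose $z$ along $x$ and $x^\perp$, and use (16) for the first component. We obtain
$$Q^{-1}\sum_{\mathcal I}|P_z(\zeta_\ell)|\ge\frac{a^2}{5\lambda^{3/2}}\|z\|\qquad(z\perp\tilde x). \tag{20}$$

**Step 4: the convex program.** The vector $x^\circ=x/(\tilde x^*x)$ is feasible, and $1\le\|x^\circ\|\le2$. Write $\hat x_u=x^\circ+z$, so that $z\perp\tilde x$. Optimality and the triangle inequality give
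$$\sum_{\mathcal I}|P_z(\zeta_\ell)|-\sum_{\mathcal O}|P_z(\zeta_\ell)|\le2\sum_{\mathcal I}|P_{x^\circ}(\zeta_\ell)| .$$
By (16), the right side is at most $4Q\eta/\gamma$. Relations (19) and (20) now give
$$\sin\angle(\hat x_u,x)\le\|z\|\le40\lambda^{3/2}a^{-2}\eta/\gamma .$$

Return to the original coordinates. At least two thirds of the candidates lie within
$$\delta_0=C\lambda^{3/2}a^{-2}\frac{\|\mathbf e\|_Q}{\gamma\|x\|}$$
of $x$. The selected ball therefore has radius at most $2\delta_0$, and it contains one of these candidates. Hence $\sin\angle(\hat x,x)\le3\delta_0$, which implies (5). Finally, (C3) shows that $P$ is not identically zero, so $H=Y/P$ when there is no noise. ∎

### D. Proof of Theorem 2

**Lemma 4.** *Let $0<b\le1/2$, and put $H_\ell^+=\max_{D(o_\ell,5)}|H|$ and $H_\ell^-=\max_{B_\ell}|H|$.*

1. *The index $\ell$ is regular whenever $\gamma\le H_\ell^+(H_\ell^-/H_\ell^+)^{C\log(1/b)}$. In particular, every nonzero channel has a $b$-floor.*
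2. *The bound (2) holds.*
3. *If $R=\|h\|_Q/|h[0]|<\infty$, then $\|h\|_Q(2R)^{-C/b^2}$ is a $b$-floor.*

*Proof.* The first assertion is a form of Cartan's minimum modulus estimate [19], and we include the argument. Scale so that $H_\ell^+=1$, and write $H_\ell^-=e^{-\rho}$. Fix $w\in B_\ell$. There is a point $w'\in D(w,2)$ with $|H(w')|=e^{-\rho}$.

Let $z_1,\dots,z_k$ be the zeros of $H$ in $D(w,3)$. Divide $H$ by their Blaschke factors for $D(w,4)$, and call the quotient $g$. Then $|g|\le1$ and $|g(w')|\ge e^{-\rho}$. Each factor has modulus at most $1-c$ at $w'$, so $k\le C\rho$. Harnack's inequality for $-\log|g|$ gives $|g|\ge e^{-C\rho}$ on $D(w,1)$.

On the circle of radius $t\le b$ around $w$, the factor belonging to $z_i$ has modulus at least $\big|t-|z_i-w|\big|/8$. For any real $t_0$, the mean of $\log|t-t_0|$ over $0<t\le b$ is at least $\log(b/2e)$. Hence on one of these circles
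$$|H|\ge e^{-C\rho}(b/16e)^k\ge b^{C\rho}.$$

For the second assertion, the map $z=e^{w/Q}$ is injective on $\bigcup B_\ell$. An $M$-tap channel therefore has fewer than $M$ zeros there. These zeros also satisfy $|z|\le e^{-6/Q}$. On each circle $|z|<e^{-1/Q}$, the mean of $\log|H|$ is at most $\log\|h\|_Q$. Jensen's formula bounds the number of zeros by $(Q/5)\log R$.

For the third assertion, scale so that $\|h\|_Q=1$. On the line $\operatorname{Re}w=-7$, the mean of $\log|H|$ is at least $-\log R$, and the mean of $\log^+|H|$ is at most one. Thus the mean of $\log^+(1/|H|)$ is at most $1+\log R$. The discs $B_\ell$ cover a fixed fraction of one period of this line. Together with (7), this gives
$$Q^{-1}\sum_\ell\big(\log^+H_\ell^++\log^+(1/H_\ell^-)\big)\le C\log(2R).$$
All but $bQ$ summands are at most $C\log(2R)/b$. Apply the first assertion to these indices. ∎

We now prove the four parts of Theorem 2. Note that $\sum_{m\ge0}e^{-2m/Q}\le Q$.

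**(a)** Here $R\le Q^{101}$, so $\Lambda(h)\le102\log Q$. Condition (4) holds for large $A'$.

**(b)** Treat the discarded samples as noise. Since $N\le Q$, each noiseless sample has modulus at most
$$\|h\|_\infty\sqrt{NQ}\,\|x\|\le Q^{101}|h[0]|\,\|x\|.$$
Therefore $\|\mathbf e\|_Q\le Q^{102}e^{-T/Q}|h[0]|\,\|x\|$. Lemma 4 supplies a floor $\gamma\ge|h[0]|Q^{-C/b^2}$. Since $1/b$ is at most a fixed power of $\nu\log Q$, the claim follows from (5).

**(c)** By (2), the choice $\Lambda=1+M/Q$ is admissible. Condition (4) holds as soon as $Q\ge16\lambda^{91}d$ and $Q^5\ge16\lambda^{91}dM^4$.

**(d)** Monotonicity of the profile gives
$$\mathbb E\|h\|_Q^2\le C\bar\sigma^2\le CQ\sigma_0^2,\qquad \mathbb E|H(o_\ell)|^2\ge e^{-14}\bar\sigma^2 .$$
With probability at least $1-2/Q$, we have $\|h\|_Q^2\le CQ^2\sigma_0^2$ and $|h[0]|^2\ge\sigma_0^2/Q$. On this event $\Lambda(h)\le102\log Q$.

Each $H(o_\ell)$ is a circular Gaussian, so $\mathbb P\{H_\ell^-<b\bar\sigma\}\le Cb^2$. By (7), the expected fraction of indices with $H_\ell^+>\bar\sigma/b$ is also at most $Cb^2$. With probability at least $1-Cb$, all but $bQ$ indices therefore satisfy
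$$b\bar\sigma\le H_\ell^-\le H_\ell^+\le\bar\sigma/b.$$
Lemma 4 then gives the floor $\bar\sigma\exp(-C\log^2(1/b))$. Condition on $h$ and apply Theorem 1. ∎

### E. Proof of Theorem 3

**(a)** Identify sequences with polynomials, and write $p_n=r_n\odot s_n$. Let $g_n$ be the greatest common divisor of all codewords of user $n$. Put $g=\gcd(g_1,\dots,g_N)$, and let $k<Q$ be the largest degree of any codeword.

For almost every $x$, some $p_n$ has degree $k$, and each $p_n/g_n$ has no root in common with the other users' polynomials. Since $N\ge2$, this implies $\gcd(p_1,\dots,p_N)=g$.

For such $x$, the range of $(h_n)\mapsto\sum_nh_np_n$ is the space $\mathcal V$ of all multiples of $g$ with degree less than $M+k$. Indeed, write an element of $\mathcal V$ as $\sum_nh_np_n$ by Bézout's identity. Choose a polynomial $p_{n_0}$ of degree $k$. Reduce every other $h_n$ modulo $p_{n_0}$, and absorb the quotients into $h_{n_0}$. The reduced polynomials have degree less than $k\le M$, which forces $\deg h_{n_0}<M$.

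Given almost any $x$, the observation is thus a nondegenerate Gaussian on the same space $\mathcal V$. Hence $(x,y)$ has a density on $\mathbb C^{NK}\times\mathcal V$. A line in $\mathbb C^K$ is a null set, so Fubini's theorem proves the claim.

**(b)** We use the spectral estimator of phase retrieval [15]. Fix the user $n$, and put $U=F\operatorname{diag}(r_n)\mathbf C_n$. Let $\hat x_n$ be a top eigenvector of
$$U^*\operatorname{diag}(|Y(2\pi i\ell)|^2)\,U.$$
We may assume that $\theta=\nu_{\max}^2K/Q\le1$ and that $Q$ is large, since the bound is otherwise trivial.

Apply Lemma 1 with the following data. The $\mathbf c_j^*$ are the rows of $\mathbf C_n$ for this user, and zero for the other users. For every user $n'$, take
$$s_{(n',q)}=\frac{s_{n'}[q]}{\sqrt N},\qquad g_{n'\ell}=\frac{H_{n'}(2\pi i\ell)}{\mu\max_k d_k}.$$
Let $\phi_\ell$ be the squared modulus of the first coordinate. Then $U^*WU$ is a positive multiple of the matrix above.

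For independent signs,
$$\mathbb E\Big|\sum_jr_j\alpha_j\Big|^2\Big|\sum_jr_j\beta_j\Big|^2=\|\alpha\|^2\|\beta\|^2+\Big|\sum_j\alpha_j\bar\beta_j\Big|^2+\Big|\sum_j\alpha_j\beta_j\Big|^2-2\sum_j|\alpha_j\beta_j|^2 .$$
Use this identity to compute $\mathbb E\,v^*U^*WUv$ for unit $v$. By Parseval, the last two terms average over $\ell$ to $O(\nu^2/Q)$. Consequently,
$$\mathbb EU^*WU=\rho_0I+\rho_1x_nx_n^*+O(\nu^2/Q),\qquad \rho_1\ge\frac1{N\mu^2\kappa^2},$$
with the error measured in operator norm. The fluctuation is $\prec\sqrt\theta$. The Davis–Kahan inequality gives the result.

**(c)** Let $x^0$ be the first coordinate vector, so that $\mathbf C_nx^0$ is constant. Set $x_n=x^0$ for $n\ge2$. At least half of the unit sphere of $(x^0)^\perp$ satisfies $\sqrt Q\|\mathbf C_1v\|_\infty\le C\sqrt{\log Q}$. A volume comparison gives a $c$-separated subset of this set with at least $e^{4K}$ elements.

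Draw $v$ uniformly from this subset, and put $x_1=\sqrt{1-\delta^2}\,x^0+\delta v$, where $\delta\le1/2$. These messages have $\nu=O(\sqrt{\log Q})$, and they are $c\delta$-separated in $\sin\angle$.

Let $S_q:\mathbb C^Q\to\mathbb C^{2Q-1}$ be the delay by $q$, and put $\mathbf T_n(s)=\sum_qr_n[q]s[q]S_q$. The matrix $\Gamma=Q^{-1}\sum_qS_qS_q^*$ is diagonal, with entries $\min\{k+1,2Q-1-k\}/Q$ for $0\le k\le 2Q-2$. Hence
$$\sum_q\Gamma^{-1/2}S_qS_q^*\Gamma^{-1/2}=QI,\qquad \sum_qS_q^*\Gamma^{-1}S_q\preceq CQ\log Q\cdot I .$$
By (6), every deterministic $s$ satisfies
$$\|\Gamma^{-1/2}\mathbf T_n(s)\|\prec\sqrt Q\,\|s\|_\infty. \tag{21}$$

Given $v$ and the signs, $y$ is a centered complex Gaussian with covariance
$$\Sigma_v=\mathbf T_1(s_1)\mathbf T_1(s_1)^*+\Sigma',\qquad \Sigma'=\sum_{n\ge2}\mathbf T_n(s_n)\mathbf T_n(s_n)^* .$$
The summands of $\Sigma'$ are independent and have mean $\Gamma$. Apply (T1), resampling one user at a time. By (21),
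$$\|\Gamma^{-1/2}\Sigma'\Gamma^{-1/2}-(N-1)I\|\prec\sqrt N .$$
Since $N\ge(\log Q)^{A''}$, we have $\Sigma'\succeq N\Gamma/4$ with probability at least $1-Q^{-10}$. Condition on $r_2,\dots,r_N$ in this event.

Let $\Sigma_0$ be the covariance for $x_1=x^0$, and put $\Delta=\Sigma_v-\Sigma_0$. The Kullback–Leibler divergence between the two Gaussians is at most its symmetrization, which equals
$$\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_v^{-1}\Delta)\le16N^{-2}\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|_F^2 .$$
By (21), its expectation over $r_1$ is at most $(\log Q)^CQ\delta^2/N^2$. Choose
$$\delta=\min\big\{1/2,\ (\log Q)^{-C}N\sqrt{K/Q}\big\}.$$
The mutual information between $v$ and $(y,r_1)$ is then at most $K$. By Fano's inequality, every test for $v$ fails with probability at least $1-(K+\log2)/(4K)>3/5$.

An estimate with error below half the separation would identify $v$. Removing the conditioning and choosing the worst $v$ completes the proof. ∎
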